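# The Statistical Price of Model Selection in Batch Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how well one can pick, from a list of action-value functions and a batch of transitions, the function whose Bellman error is smallest. Procedures that estimate the Bellman error by regression inherit the error of that regression. We show that this cost is avoidable, and we identify the cost that is not. Suppose that the Bellman images of the candidates lie in a convex, symmetric function space, and that the data satisfy a standard concentrability condition. For every such space, the smallest remainder term of an oracle inequality is, up to logarithmic factors and a term of order $1/n$, the *square* of the space's Rademacher complexity. A new algorithm, BErDiff, attains this remainder with a leading constant arbitrarily close to one, and no larger constant permits a better rate. In particular, the remainder is nearly parametric for kernel, Sobolev and neural network spaces in which regression is polynomially slower. For Hölder spaces, we also find the optimal remainder without concentrability and the optimal finite-sample bound on the excess risk of a regressor.

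**Key words** Reinforcement learning, model selection, Bellman error, oracle inequalities, minimax lower bounds, excess-risk estimation

## 1 Introduction

Anyone who applies batch reinforcement learning has to settle on a function approximator and its parameters. A convenient way to automate the decision is to train many configurations, collect the resulting action-value functions $Q_1,\dots,Q_K$, and let held-out data choose. In supervised learning with the squared loss, this last step is nearly free: it adds an error of order $\ln(K)/n$. In reinforcement learning the natural criterion is the Bellman error $\|Q_k-T^*Q_k\|_\nu^2$, which has no unbiased estimate based on a single transition.

Farahmand and Szepesvári (2011) formulated this problem and proposed BErMin. Their algorithm estimates each $T^*Q_k$ by regression and requires a high-probability bound $\bar b_k$ on the excess risk of the estimate. In its oracle inequality, the terms that accompany the Bellman error are parametric, with the exception of $\bar b_k$. For an $s$-smooth target in dimension $d$, a conventional risk bound makes $\bar b_k$ of order $n^{-2s/(2s+d)}$. The data-dependent bound that they construct is valid only asymptotically, and their open question D asks for a better one.

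Later work falls into two groups. Methods in the first group use an auxiliary function space, as BErMin does, and their guarantees include the error of regression in that space (Duan et al. 2021; Lee et al. 2022; Zitovsky et al. 2023; see also Antos et al. 2008). Methods in the second group run a tournament with test functions built from the candidates alone. They need more than ordinary concentrability: bounded transition densities (Xie and Jiang 2021), well-conditioned LSTD matrices (Liu et al. 2025), or coercivity or estimated occupancy ratios (van der Laan et al. 2026). Some additional assumption is unavoidable (Foster et al. 2022; Jia et al. 2024). This leaves a basic question: given a function space that describes the Bellman images, how much must its size cost?

Our starting point is that selection requires only *differences* of Bellman errors. To compare two candidates, it is enough to learn $T^*Q_k-T^*Q_l$. The reward cancels from the labels of this regression problem. Under concentrability, what remains is no larger than a multiple of the two Bellman residuals. Thus the noise disappears as the candidates become good, which is when accuracy matters most.

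Our main result (Theorem 4) states that, for every convex and symmetric function space, the optimal remainder is essentially $\mathfrak R_n^2$, where $\mathfrak R_n$ is the Rademacher complexity of the space. This is the rate of least squares with *noise-free* labels. The upper bound (Theorem 2) is attained by BErDiff, which needs neither error bounds nor concentrability coefficients as input. The lower bound (Theorem 3) applies to all selection rules and all leading constants. Up to logarithmic factors, model selection therefore costs as little as in supervised learning if and only if $\mathfrak R_n$ is of order $n^{-1/2}$ or smaller.

We then remove concentrability and answer question D for Hölder spaces, with no assumption on the sampling distribution or on how the noise variance varies (Theorems 5 and 6). Up to logarithmic factors, the rates for smoothness $s$ in dimension $d$ are as follows.

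| Task | Remainder | At $s=d/2$ |
|---|---|---|
| BErMin with a conventional risk bound | $n^{-2s/(2s+d)}$ | $n^{-1/2}$ |
| Bounding the excess risk, or selecting without concentrability (optimal) | $n^{-4s/(4s+d)}+n^{-2s/d}$ | $n^{-2/3}$ |
| Selecting under concentrability (optimal) | $n^{-1}+n^{-2s/d}$ | $n^{-1}$ |

Several of our tools are borrowed. The min-max selection rule follows the tournaments of Devroye and Lugosi (2001) and Xie and Jiang (2021). Differences of candidates serve as test functions in the work of Liu et al. (2025) and van der Laan et al. (2026), and we add a learned correction to them. The low-noise bound for least squares is due to Srebro et al. (2010). Our lower bound combines hidden state types, in the manner of Foster et al. (2022) and Jia et al. (2024), with the Poisson moment matching used for estimating functionals of distributions (Valiant and Valiant 2011; Wu and Yang 2016).

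Sections 2 and 3 fix the setting, Section 4 presents the algorithm, and Section 5 contains the analysis.

## 2 Background

### 2.1 Markov Decision Processes and Offline Data

Let $(\mathcal X,\mathcal A,P,\gamma)$ be a discounted Markov decision process (MDP) with finitely many actions. For a bounded $Q:\mathcal X\times\mathcal A\to\mathbb R$, write $V_Q(x)=\max_aQ(x,a)$.

A transition $(Z,R,X')$ consists of a state-action pair $Z\sim\nu$ and an outcome $(R,X')\sim P(\cdot,\cdot|Z)$. Both $\nu$ and $P$ are unknown. The empirical and the true Bellman optimality operators are
$$\hat T^*Q=R+\gamma V_Q(X'),\qquad (T^*Q)(z)=\mathbb E[\hat T^*Q\mid Z=z],$$
and $Q^*$ is the fixed point of $T^*$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\nu)$, and set
$$\mathrm{BE}(Q)=\|Q-T^*Q\|^2 .$$

The dataset $\mathcal D_n$ holds $n$ independent transitions, where $n\ge6$ is even. Rewards are bounded in absolute value by $(1-\gamma)B$ and candidates by $B$, so that $|\hat T^*Q_k|\le B$. As usual, we assume that singletons and the suprema below are measurable, and that least-squares fits exist. The constants $c,C>0$ may change from line to line, and are universal unless we say otherwise.

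*Remark 1* Suppose that the data form one stationary trajectory, and let $\bar d(j)$ be the largest total variation distance between two $j$-step distributions of its state chain. Keep every $b$-th transition. A step-by-step coupling shows that $n$ kept transitions are within $n\bar d(b-1)$ of an independent sample in total variation. Under the forgetting condition of Farahmand and Szepesvári (2011), $\bar d$ decays geometrically. Our upper bounds then carry over with a logarithmic loss in the sample size.

### 2.2 Concentrability

For a deterministic stationary policy $\pi$, let $P^\pi$ be the kernel that takes $(x,a)$ to $(X',\pi(X'))$. We use a discounted concentrability coefficient of the kind introduced by Munos (2007).

**Definition 1** *Let $c_j=\sup_\pi\|d(\nu(P^\pi)^j)/d\nu\|_\infty$, with $c_j=\infty$ if a density does not exist. The* concentrability *of the data is $\kappa=\sum_{j\ge1}\gamma^j\sqrt{c_j}$.*

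It enters only through the following standard error-propagation bound.

**Lemma 1** *If $\kappa<\infty$, then $\gamma\,\mathbb E[(V_Q-V_{Q^*})^2(X')]^{1/2}\le\kappa\|Q-T^*Q\|$ for every bounded $Q$.*

*Proof* Put $u=|Q-Q^*|$ and let $\pi(x)$ maximize $u(x,\cdot)$. Then $|V_Q-V_{Q^*}|(x)\le u(x,\pi(x))$, so $u\le|Q-T^*Q|+\gamma P^\pi u$. With $\nu_j=\nu(P^\pi)^j$, Jensen's inequality gives
$$\|u\|_{L^2(\nu_j)}\le\sqrt{c_j}\,\|Q-T^*Q\|+\gamma\|u\|_{L^2(\nu_{j+1})}.$$
Iterating from $j=1$ yields $\gamma\|u\|_{L^2(\nu_1)}\le\kappa\|Q-T^*Q\|$, which implies the claim. ∎

### 2.3 Function Spaces

Throughout, $\mathcal F$ is a nonempty convex set of functions from $\mathcal X$ to $[-B,B]$ with $\mathcal F=-\mathcal F$. We let $\mathcal F^{|\mathcal A|}$ consist of the functions $g$ with $g(\cdot,a)\in\mathcal F$ for every action $a$. Its Rademacher complexity is
$$\mathfrak R_n=\sup_{z_1,\dots,z_n}\mathbb E\sup_{g\in\mathcal F^{|\mathcal A|}}\Big|\frac1n\sum_{i=1}^n\sigma_ig(z_i)\Big|,$$
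where the $\sigma_i$ are independent uniform signs. Since $n\mathfrak R_n$ is nondecreasing, $\mathfrak R_{n/2}\le2\mathfrak R_n$. Passing to the convex symmetric hull does not change the Rademacher complexity of a class.

**Definition 2** *For $\alpha>0$, the* cube dimension *$\dim(\alpha)$ is the supremum of the integers $m\ge0$ for which there are $m$ states on which $\mathcal F$ realizes every vector of $[-\alpha,\alpha]^m$.*

## 3 Problem Definition

We are given candidates $Q_1,\dots,Q_K$, which are deterministic or independent of $\mathcal D_n$. We look for an index $\hat k$ that satisfies an oracle inequality
$$\mathrm{BE}(Q_{\hat k})\le\Lambda\min_k\mathrm{BE}(Q_k)+\rho. \tag{1}$$
We call $\Lambda$ the leading constant and $\rho$ the remainder. The prior knowledge is of the kind that a regression-based method relies on.

**Assumption 1** *Each $T^*Q_k$ agrees $\nu$-almost everywhere with a member of $\mathcal F^{|\mathcal A|}$.*

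The candidates themselves need not belong to $\mathcal F^{|\mathcal A|}$, and none of them has to be close to $Q^*$.

**Definition 3** *Fix $\mathcal F$, $\gamma$, $\Lambda\ge1$ and $\bar\kappa\le\infty$. Consider all problems with two candidates that satisfy Assumption 1 and $\kappa\le\bar\kappa$. The* optimal remainder *$\rho_n(\Lambda,\bar\kappa)$ is the infimum of those $\rho\ge0$ for which some, possibly randomized, rule achieves (1) with probability at least $3/4$ on each of these problems.*

Restricting to two candidates only strengthens the lower bounds. Our upper bounds hold for any $K$ and any confidence level.

## 4 Model Selection by Bellman Error Differences (BErDiff)

### 4.1 Why Differences Are Easier

Let $e_k=Q_k-T^*Q_k$. Then
$$\mathrm{BE}(Q_k)-\mathrm{BE}(Q_l)=\langle e_k-e_l,\;e_k+e_l\rangle .$$
For any known function $h$, the inner product $\langle h,e_k+e_l\rangle$ has an unbiased one-transition estimate. It is therefore enough to learn the first factor, whose only unknown part is $T^*Q_k-T^*Q_l$.

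This function is the conditional mean of $\gamma(V_{Q_k}-V_{Q_l})(X')$. Put $t=\|e_k\|+\|e_l\|$. By Lemma 1, these labels have root-mean-square size at most $\kappa t$. To decide the comparison up to a small fraction of $t^2$, we need their conditional mean up to a small fraction of $t$. The ratio of the required accuracy to the noise level thus stays fixed as $t\to0$. By contrast, the noise in the labels $\hat T^*Q_k$ does not vanish even when $Q_k=Q^*$.

### 4.2 BErDiff Algorithm

**Algorithm 1** BErDiff$(\{Q_k\}_{k=1}^K,\mathcal D_n,\mathcal F)$

1. Divide $\mathcal D_n$ into halves $\mathcal D'$ and $\mathcal D''$.
2. For each $k<l$, let $\hat g_{kl}$ be the least-squares fit in $\mathcal F^{|\mathcal A|}$, computed on $\mathcal D'$, to the labels $U_{kl}=\frac\gamma2(V_{Q_k}-V_{Q_l})(X')$.
3. For each $k<l$, put $h_{kl}=Q_k-Q_l-2\hat g_{kl}$ and
$$\Delta_{kl}=\frac2n\sum_{(Z,R,X')\in\mathcal D''}h_{kl}(Z)\big[Q_k(Z)+Q_l(Z)-\hat T^*Q_k-\hat T^*Q_l\big].$$
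4. Set $\Delta_{lk}=-\Delta_{kl}$ and $\Delta_{kk}=0$.
5. Return $\hat k\in\operatorname{argmin}_k\max_l\Delta_{kl}$.

*Remark 2 (Inputs and Cost)* Apart from the regression space, the algorithm has no parameters. Section 5.5 explains how to choose that space from the data as well. The main cost is that of $K(K-1)/2$ regressions, which can run in parallel.

## 5 Theoretical Analysis

We begin with a deterministic statement about pairwise comparisons (Section 5.1) and derive the guarantee for BErDiff from it (Section 5.2). Section 5.3 proves the matching lower bound. Section 5.4 treats data without concentrability, and Section 5.5 concerns adaptivity.

### 5.1 A Generic Comparison Theorem

**Theorem 1** *Let $L_1,\dots,L_K\ge0$ and $0\le\vartheta<1$. Suppose that*
$$|\Delta_{kl}-(L_k-L_l)|\le\vartheta(L_k+L_l)+\rho\qquad\text{for all }k,l.$$
*Then every $\hat k\in\operatorname{argmin}_k\max_l\Delta_{kl}$ satisfies*
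$$L_{\hat k}\le\frac{1+3\vartheta}{1-\vartheta}\min_kL_k+\frac{2\rho}{1-\vartheta}.$$

*Proof* Let $k^*$ minimize $L_k$. For every $l$,
$$\Delta_{k^*l}\le(1+\vartheta)L_{k^*}-(1-\vartheta)L_l+\rho\le2\vartheta L_{k^*}+\rho .$$
By the choice of $\hat k$, the same bound holds for $\Delta_{\hat kk^*}$. On the other hand, $\Delta_{\hat kk^*}\ge(1-\vartheta)L_{\hat k}-(1+\vartheta)L_{k^*}-\rho$. Combining the two inequalities gives the result. ∎

### 5.2 The Oracle Inequality

We state the result without Assumption 1. Let $g_{kl}=(T^*Q_k-T^*Q_l)/2$ and
$$\eta=\max_{k,l}\ \inf_{g\in\mathcal F^{|\mathcal A|}}\|g-g_{kl}\| .$$
Under Assumption 1, convexity and symmetry give $\eta=0$.

**Theorem 2 (Oracle Inequality for BErDiff)** *Suppose that $\kappa<\infty$, and let $0<\delta<1$. With probability at least $1-\delta$, simultaneously for all $0<\theta\le1$,*
$$\mathrm{BE}(Q_{\hat k})\le(1+\theta)\min_k\mathrm{BE}(Q_k)+\frac C{\theta^3}\left[\eta^2+(1+\kappa)^2\Big(\mathfrak R_n^2\ln^3n+\frac{B^2\ln(nK/\delta)}n\Big)\right].$$

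*Proof* Put
$$r=\mathfrak R_n\ln^{3/2}n+B\sqrt{\ln(nK/\delta)/n},\qquad \bar r=\eta+(1+\kappa)r .$$
Fix $k<l$, and write $t=\|e_k\|+\|e_l\|$ and $u=\|\hat g_{kl}-g_{kl}\|$. We use two probabilistic bounds for this pair, each with failure probability at most $\delta/K^2$.

*The regression step.* We have $|U_{kl}|\le B$ and $\mathbb E[U_{kl}|Z]=g_{kl}(Z)$. The risk $L(g)=\mathbb E[(g(Z)-U_{kl})^2]$ therefore equals $L(g_{kl})+\|g-g_{kl}\|^2$. Let $L^*$ be its infimum over $\mathcal F^{|\mathcal A|}$. The zero function belongs to this space, so Lemma 1 and the triangle inequality give
$$\sqrt{L^*}\le\mathbb E[U_{kl}^2]^{1/2}\le\kappa t/2 .$$
Proposition 1 in Appendix A now yields $u^2\le\eta^2+C(\kappa tr+r^2)$. Hence
$$u\le C\big(\sqrt{t\bar r}+\bar r\big). \tag{2}$$

*The comparison step.* Condition on $\mathcal D'$. Since $h_{kl}=e_k-e_l+2(g_{kl}-\hat g_{kl})$, the mean of $\Delta_{kl}$ is
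$$\langle h_{kl},e_k+e_l\rangle=\mathrm{BE}(Q_k)-\mathrm{BE}(Q_l)+2\langle g_{kl}-\hat g_{kl},\,e_k+e_l\rangle .$$
The last term is at most $2ut$ in absolute value. The summands of $\Delta_{kl}$ are independent and bounded by $16B^2$. Their second moment is at most $16B^2\|h_{kl}\|^2\le16B^2(t+2u)^2$. By Bernstein's inequality and (2),
$$\big|\Delta_{kl}-\mathrm{BE}(Q_k)+\mathrm{BE}(Q_l)\big|\le2ut+C\big((t+2u)r+r^2\big)\le C\big(t^{3/2}\bar r^{1/2}+\bar r^2\big).$$
Young's inequality bounds the right-hand side by
$$\frac\theta{10}t^2+\frac{C\bar r^2}{\theta^3}\le\frac\theta5\big(\mathrm{BE}(Q_k)+\mathrm{BE}(Q_l)\big)+\frac{C\bar r^2}{\theta^3}.$$

Take a union bound over the pairs, and apply Theorem 1 with $\vartheta=\theta/5$. This finishes the proof because $(1+3\vartheta)/(1-\vartheta)\le1+\theta$. ∎

Let us go through the terms of the bound. The approximation error $\eta$ concerns only differences of Bellman images, so the reward function may be arbitrarily irregular. The last term is the familiar cost of choosing among $K$ alternatives.

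The middle term is the only cost of the size of $\mathcal F$. Many nonparametric spaces have $\mathfrak R_n=O(n^{-1/2})$. Examples are balls of reproducing kernel Hilbert spaces with bounded kernels, Sobolev balls of order above $d/2$, and two-layer networks of unlimited width with bounded inputs and path norm. For all of them the remainder is $O(\ln^3n/n)$.

*Remark 3* Suppose also that the discounted occupancy measure of every policy has density at most $C_0$ with respect to $\nu$. Then the greedy policy of $Q$ loses at most $2\sqrt{C_0\,\mathrm{BE}(Q)}/(1-\gamma)$ in expected return (Xie and Jiang 2020). If $Q^*$ is on the list and Assumption 1 holds for one of the spaces just named, the selected policy is within $O(n^{-1/2}\ln^{3/2}n)$ of optimal.

### 5.3 Optimality for Every Function Space

Let $0<\gamma<1$ and $\kappa_0=12\sqrt{|\mathcal A|}/(\gamma(1-\gamma))$. Note that $\kappa_0$ does not depend on the leading constant.

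**Theorem 3 (Lower Bound)** *For every $\Lambda\ge1$, there are constants $M_0=M_0(\Lambda)$ and $c=c(\Lambda,\gamma)>0$ with the following property. For any $\mathcal F$, $n$ and $\alpha$ such that $M=\min\{\dim(\alpha),n\}\ge M_0$,*
$$\rho_n(\Lambda,\kappa_0)\ge\frac{c\,\alpha^2M}{n\ln^2n}.$$

We construct two random problems, called worlds, so that $Q_k$ is by far the better candidate in world $k$. A single observation of a state does not reveal the world. Repeated observations would reveal it. To prevent this, we plant a few heavier states, some of which follow the rules of the other world. They cancel the evidence while adding little to the Bellman error of the better candidate.

*Proof* Set
$$\ell=\lceil\log_2(5\Lambda)\rceil,\qquad\varepsilon=2^{-\ell},\qquad\mu=\gamma^4/18,\qquad m=\lfloor M/(3\ell)\rfloor .$$
Choose $M_0$ so that $m\ge8\ln(20\ell)$. Let $(\lambda,S)$ and $\lambda_0$ be given by Lemma 2 in Appendix B, with $q=\lceil\log_2(10n)\rceil$ and $L=180\ell/\varepsilon$. Put $w=m\lambda_0/2$. Finally, let $b_{\ell+1}=(1-\gamma)\alpha$ and $b_i=\gamma^2b_{i+1}/3$, so that
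$$\mu^{i-1}b_i^2=2^{-(i-1)}b_1^2,\qquad1\le i\le\ell+1. \tag{3}$$

*States and candidates.* We use $\ell m+\ell+2\le M$ states on which $\mathcal F$ realizes the cube of half-width $\alpha$. They form $\ell$ layers of $m$ *cells*, *hubs* $y_1,\dots,y_{\ell+1}$, and an absorbing state $o$. All actions have the same effect and are sampled uniformly.

The candidate $Q_1$ equals $b_i$ on layer $i$, equals $\gamma b_i$ at $y_i$, and vanishes elsewhere. We take $Q_2=-Q_1$.

*Transitions.* Each cell independently receives a copy of $(\lambda,S)$, and an independent fair coin declares it *open* or *closed*. In world $k$, the cell has *type* $k$ if $S=1$ and type $3-k$ otherwise. A cell of layer $i$ behaves according to the following table.

| Cell | Reward $3b_i$, move to $o$ | Reward $-3b_i$, move to $o$ | Reward $0$, move to $y_{i+1}$ |
|---|---|---|---|
| type 1, closed | 2/3 | 1/3 | 0 |
| type 1, open | 0 | 1/3 | 2/3 |
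| type 2, closed | 1/3 | 2/3 | 0 |
| type 2, open | 1/3 | 0 | 2/3 |

Give a cell of layer $i$ the weight $\mu^{i-1}\lambda/2$. For $i\le\ell$, the hub $y_i$ moves to a closed cell of layer $i$, drawn in proportion to weight (or to $o$ if there is none). The weight of $y_i$ is the total weight of those closed cells.

The last hub $y_{\ell+1}$ has weight $\mu^\ell w$, and $o$ has weight $20n$. All remaining states have weight zero. They, and $y_{\ell+1}$, move to $o$. Rewards outside the cells are zero. The state marginal of $\nu$ is the weight divided by the total weight $\Omega$.

Rewards are bounded by $(1-\gamma)\alpha\le(1-\gamma)B$, and $|T^*Q_k|\le\alpha$. Thus Assumption 1 holds.

*A good event.* Call a cell exceptional if $(\lambda,S)\ne(\lambda_0,1)$. Let $\mathcal E$ be the event that

- the values $\lambda$ of all exceptional cells sum to at most $\varepsilon m\lambda_0$, and
- every layer has at least $m/4$ closed cells.

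By Lemma 2(ii) and Markov's inequality, the first condition fails with probability at most $1/20$. By Hoeffding's inequality, the second fails with probability at most $\ell e^{-m/8}\le1/20$.

Since $\lambda\ge\lambda_0$, on $\mathcal E$ there are at most $\varepsilon m$ exceptional cells. Moreover, layer $i$ has weight at most $2\mu^{i-1}w$, hub $y_i$ has weight at least $\mu^{i-1}w/4$, and $\Omega\le20n+5w\le23n$.

*Concentrability on $\mathcal E$.* Start from $\nu$ and consider, after $j\ge1$ steps, the ratio of the probability of a state to its initial probability.

- Open cells and $y_1$ are never entered.
- The hub $y_{i+1}$ is entered only from open cells of layer $i$, and hence only at step one. Its ratio is at most $8/\mu$.
- The ratio of a closed cell is the ratio of its hub one step earlier.
- The ratio of $o$ is at most $23/20$.

Thus $c_j\le8|\mathcal A|/\mu=144|\mathcal A|/\gamma^4$ for all $j$, and $\kappa\le\kappa_0$.

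*Bellman errors on $\mathcal E$.* For the three outcomes in the table, $\hat T^*Q_1$ takes the values $3b_i,-3b_i,3b_i$, and $\hat T^*Q_2$ takes the values $3b_i,-3b_i,-3b_i$. Consequently, at a cell of type $k$ in layer $i$, we have $e_k=0$ and $|e_{3-k}|=2b_i$.

Both residuals vanish at $o$ and at $y_1,\dots,y_\ell$, and both have magnitude $\gamma b_{\ell+1}$ at $y_{\ell+1}$. In world $k$, every cell of type $3-k$ is exceptional. Using (3), we get
$$\Omega\,\mathrm{BE}(Q_k)\le4\varepsilon wb_1^2+2^{-\ell}wb_1^2=5\varepsilon wb_1^2 .$$
The cells of the first layer that are not exceptional give
$$\Omega\,\mathrm{BE}(Q_{3-k})\ge4(1-\varepsilon)wb_1^2\ge2wb_1^2 .$$
Since $5\varepsilon\Lambda\le1$,
$$\mathrm{BE}(Q_{3-k})-\Lambda\,\mathrm{BE}(Q_k)\ge\rho_0:=\frac{wb_1^2}{23n}. \tag{4}$$

*The worlds cannot be told apart.* Consider a sample of Poisson$(\Omega)$ transitions. Equivalently, each state emits a Poisson number of transitions whose mean is its weight, and all transitions are then shuffled. We claim that the laws of this sample in the two worlds are within $1/10$ in total variation.

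Attach to each cell a string of $N\sim\text{Poisson}(\lambda)$ symbols, which are independent given the attributes of the cell. With probability $1/2$ a symbol is an outcome drawn from the cell's row of the table. Otherwise it is the cell's status, "open" or "closed".

In layer $i$, retain each symbol with probability $\mu^{i-1}$. Read a retained outcome as a transition out of the cell. Read a retained "closed" as a transition from $y_i$ into the cell, and discard "open". Finally, add the transitions out of $o$ and $y_{\ell+1}$, draw the actions, and shuffle. By Poisson thinning, this produces exactly the sample above, and the procedure is the same in both worlds. It therefore suffices to compare the strings.

Let $p_k(\omega)$ be the probability of the string $\omega$ given its length, for a cell of type $k$, averaged over the status. If $\omega$ has length $j$, its probabilities in the two worlds differ by
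$$\frac1{j!}\,\mathbb E\big[Se^{-\lambda}\lambda^j\big]\,\big(p_1(\omega)-p_2(\omega)\big).$$
For $j\le1$ the last factor is zero, because the two rows of each type average to $(1/3,1/3,1/3)$. For $2\le j\le q+1$ the expectation is zero, by Lemma 2(i).

As $\lambda\le1$, the total variation distance for one cell is thus at most $\mathbb P(N\ge q+2)\le1/(q+2)!\le1/(10n)$. There are at most $n$ cells and they are independent, which proves the claim.

*Conclusion.* Suppose that a rule meets Definition 3 with some $\rho<\rho_0$. Apply it to the first $n$ transitions of the Poisson sample. By Chebyshev's inequality, fewer than $n$ are available with probability at most $20n/(19n)^2<0.06$.

By (4), in world $k$ the rule fails to return $k$ with probability at most $0.25+0.1+0.06=0.41$. The two failure probabilities then sum to at most $0.82$, whereas the total variation bound forces a sum of at least $0.9$. Hence $\rho_n(\Lambda,\kappa_0)\ge\rho_0$.

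It remains to note that $m\ge M/(6\ell)$, that $\lambda_0\ge c(\Lambda)/\ln^2n$, and that $b_1=(\gamma^2/3)^\ell(1-\gamma)\alpha$. ∎

The two bounds combine into the main result.

**Theorem 4 (The Price of Model Selection)** *Fix $0<\gamma<1$, $\Lambda>1$ and $\kappa_0\le\bar\kappa<\infty$. There are constants $c,C>0$, depending only on these quantities and $|\mathcal A|$, such that for every convex symmetric $\mathcal F$ bounded by $B$ and every $n$,*
$$\frac c{\ln^5n}\Big(\mathfrak R_n^2+\frac{B^2}n\Big)\ \le\ \rho_n(\Lambda,\bar\kappa)+\frac{B^2}n\ \le\ C\ln^3n\,\Big(\mathfrak R_n^2+\frac{B^2}n\Big).$$

*Proof* The upper bound is Theorem 2 with $K=2$, $\delta=1/4$, $\eta=0$ and $\theta=\min\{1,\Lambda-1\}$. For the lower bound, let
$$\phi_n^2=\sup_{\alpha>0}\ \alpha^2\min\{\dim(\alpha),n\}/n .$$
Values of $\alpha$ with $\min\{\dim(\alpha),n\}<M_0$ contribute at most $M_0B^2/n$ to the supremum, since $\dim(\alpha)=0$ for $\alpha>B$. Theorem 3 covers all other values. Thus $\phi_n^2\le C(\rho_n(\Lambda,\bar\kappa)\ln^2n+B^2/n)$, and Lemma 3 in Appendix C completes the proof. ∎

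The theorem shows that, at this level of generality, accepting a large leading constant does not improve the rate. A selection rule with a faster rate must use more than Assumption 1 and concentrability.

### 5.4 Selection Without Concentrability

Let $\mathcal X=[0,1]^d$, and let $\mathcal H^s$ be the ball of radius $B$ in the Hölder space of order $s>0$. Here the Hölder norm includes the supremum norm. Define
$$\psi_n=n^{-4s/(4s+d)}+n^{-2s/d}.$$

**Theorem 5** *Fix $0<\gamma<1$, $\Lambda>1$ and $\kappa_0\le\bar\kappa<\infty$.*

*(A) For every $\mathcal F$, if $m\ge1$ and $m+4\le\dim(\alpha)$, then*
$$\rho_n(\Lambda,\infty)\ge\min\Big\{\alpha^2,\ \gamma^2B^2,\ \frac{\gamma^2B^2\sqrt m}{3n}\Big\}.$$

*(B) For $\mathcal F=\mathcal H^s$ and all large $n$, with constants that do not depend on $n$,*
$$\frac{c\,\psi_n}{\ln^2n}\le\rho_n(\Lambda,\infty)\le C\psi_n,\qquad\frac{c\,(n^{-1}+n^{-2s/d})}{\ln^2n}\le\rho_n(\Lambda,\bar\kappa)\le C(n^{-1}+n^{-2s/d})\ln^5n .$$

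*Proof* (A) We embed the classical detection problem (Ingster and Suslina 2003) in an MDP. Define $b\in(0,1]$ by setting $(\gamma Bb)^2$ equal to the stated minimum. Rewards are zero and actions have no effect. The sampled state is uniform on $m$ states $x_1,\dots,x_m$ on which $\mathcal F$ realizes the cube.

Four further states $y_\sigma$, with $\sigma\in\{\pm1\}^2$, are absorbing. Let $Q_k(y_\sigma,\cdot)=B\sigma_k$, and let $Q_k=0$ elsewhere. Draw independent uniform signs $\xi_1,\dots,\xi_m$. From $x_j$, the process moves to $y_\sigma$ with independent coordinates $\sigma_1,\sigma_2$. In world $k$, $\sigma_k$ has mean zero and $\sigma_{3-k}$ has mean $b\xi_j$.

Then Assumption 1 holds, $\mathrm{BE}(Q_k)=0$, and $\mathrm{BE}(Q_{3-k})=(\gamma Bb)^2$.

Compare the law of the data in either world with the law under which both means are zero. If $\xi'$ is an independent copy of $\xi$, the chi-square divergence satisfies
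$$1+\chi^2=\mathbb E\Big(1+\frac{b^2}m\sum_j\xi_j\xi_j'\Big)^n\le\cosh^m\Big(\frac{nb^2}m\Big)\le e^{n^2b^4/(2m)}\le e^{1/18}.$$
The two worlds are therefore within $\sqrt{e^{1/18}-1}<1/4$ in total variation. So every rule returns the wrong index with probability above $1/4$ on some problem.

(B) Disjoint smooth bumps give $\dim(\alpha)\ge c\alpha^{-d/s}$ for small $\alpha$. Part (A), with $m\asymp n^{2d/(4s+d)}$ and $\alpha\asymp m^{-s/d}$, yields $\rho_n(\Lambda,\infty)\ge cn^{-4s/(4s+d)}$.

Next apply Theorem 3, once with $\alpha\asymp n^{-s/d}$ and once with a small constant $\alpha$. This gives the lower bound on $\rho_n(\Lambda,\bar\kappa)$, which also bounds $\rho_n(\Lambda,\infty)$ from below.

The metric entropy of $\mathcal H^s$ in the supremum norm is $O(\epsilon^{-d/s})$ (van der Vaart and Wellner 1996, Theorem 2.7.1). The entropy integral (5) in Appendix A gives $\mathfrak R_n\le C(n^{-1/2}\ln n+n^{-s/d})$, and Theorem 2 bounds $\rho_n(\Lambda,\bar\kappa)$ from above.

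Finally, Theorem 6 in Appendix D, applied to the labels $\hat T^*Q_k$, provides estimates $\hat t_k$ such that
$$\max_k\big|\hat t_k-\|e_k\|\big|\le C\sqrt{\psi_n\ln(6K/\delta)}$$
with probability at least $1-\delta$. Selecting the smallest $\hat t_k$ gives $\|e_{\hat k}\|\le\min_k\|e_k\|+2C\sqrt{\psi_n\ln(6K/\delta)}$. Squaring proves the remaining bound. ∎

### 5.5 Adaptivity

Because the number of candidates enters Theorem 2 logarithmically, a list can be a fine net of a whole function space. This turns BErDiff into an adaptive learning method, although not a computationally efficient one.

Let $\mathcal Q_1,\dots,\mathcal Q_N$ be finite sets of candidates. Run BErDiff on each set, and then run it on the $N$ winners with $n$ fresh transitions. Call the result $\hat Q$.

**Corollary 1** *Suppose that $\kappa<\infty$ and that Assumption 1 holds for all the candidates. With probability at least $1-\delta$, for all $0<\theta\le1$,*
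$$\mathrm{BE}(\hat Q)\le\min_j\left\{(1+\theta)^2\min_{Q\in\mathcal Q_j}\mathrm{BE}(Q)+\frac{C(1+\kappa)^2}{\theta^3}\Big(\mathfrak R_n^2\ln^3n+\frac{B^2\ln(nN|\mathcal Q_j|/\delta)}n\Big)\right\}.$$

*Proof* Apply Theorem 2 to each of the $N+1$ runs with failure probability $\delta/(N+1)$, conditioning on the first sample for the last run. Then chain the inequalities. ∎

The sets need not be nested or closed under $T^*$. For an example, let $\mathcal F=\mathcal H^s$ with $s\ge d/2$, and let $\mathcal Q_j$ be a minimal supremum-norm net of $(\mathcal H^{\beta_j})^{|\mathcal A|}$ with radius $n^{-\beta_j/(2\beta_j+d)}$. If $Q^*$ lies in the $j$-th space, for an unknown $j$, then $\mathrm{BE}(\hat Q)=O(n^{-2\beta_j/(2\beta_j+d)})$. The rate is set by the smoothness of $Q^*$, even when the dynamics are much rougher.

*Remark 4* The space $\mathcal F$ can also be chosen from the data. In Step 2, fit each of $\mathcal F_1,\dots,\mathcal F_N$ on half of $\mathcal D'$, and keep the fit with the smallest squared error on the other half. By Bernstein's inequality, its excess risk is at most three times the smallest one, plus $CB^2\ln(2NK/\delta)/n$. Inequality (2), and hence Theorem 2, then holds for the best of the spaces, with $NK$ in place of $K$. Ordinary validation suffices because BErDiff never needs to know how accurate its regressions are.

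## 6 Conclusion

Under concentrability, the cost of selecting by Bellman error is governed by one quantity, the squared Rademacher complexity of the space of Bellman images. It is attained by regressing differences of value functions, and it cannot be lowered for any convex symmetric space beyond logarithmic factors and a parametric term.

For Hölder spaces with $s>d/4$, learning a Bellman image, bounding a Bellman error and comparing two Bellman errors have three different rates. A method that compares candidates by first bounding their individual errors therefore solves a strictly harder problem than it has to. When concentrability is absent, the last two rates coincide.

**Future Work**

A) Theorem 4 treats $\kappa$ and $\Lambda$ as constants. What is the best dependence on them, and which logarithmic factors are necessary?

B) Without concentrability, we determined the rate only for Hölder spaces. Is there a characterization for all convex spaces?

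C) Our lower bounds use independent transitions. Do they persist for a single trajectory, and can the thinning in Remark 1 be avoided?

## Appendices

Appendix A states the published results that we use. Appendices B and C supply two lemmas for Section 5.3. Appendix D treats excess-risk estimation.

### A Results from the Literature

**Proposition 1** (Srebro et al. 2010, Theorem 1, for the squared loss) *Let $\mathcal G$ be a class of functions bounded by $B$, with worst-case Rademacher complexity $\mathfrak R_n(\mathcal G)$. Let $\hat g$ be the least-squares fit in $\mathcal G$ to $n\ge3$ independent copies of $(Z,U)$, where $|U|\le B$. Put $L(g)=\mathbb E[(g(Z)-U)^2]$, $L^*=\inf_{\mathcal G}L$, and $r=\mathfrak R_n(\mathcal G)\ln^{3/2}n+B\sqrt{\ln(n/\delta)/n}$. With probability at least $1-\delta$,*
$$L(\hat g)\le L^*+C\big(\sqrt{L^*}\,r+r^2\big).$$

A class *$\alpha$-shatters* the points $z_1,\dots,z_m$ if there are levels $v_i$ such that, for every sign vector $\sigma$, some member $g_\sigma$ satisfies $\sigma_i(g_\sigma(z_i)-v_i)\ge\alpha$ for all $i$. Let $\mathrm{fat}(\alpha)$ be the largest such $m$.

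**Proposition 2** (Mendelson and Vershynin 2003, Theorem 1) *For a class bounded by one, any probability measure, and $0<\epsilon<1$, the $L^2$ covering number satisfies $\ln\mathcal N(\epsilon)\le C\,\mathrm{fat}(c\epsilon)\ln(2/\epsilon)$.*

We combine this with Dudley's entropy integral. For a class bounded by $B$, any $n$ points and any $0<\epsilon_0<B$, the Rademacher average at those points is at most
$$C\epsilon_0+\frac C{\sqrt n}\int_{\epsilon_0}^B\sqrt{\ln(2\mathcal N(\epsilon))}\,d\epsilon, \tag{5}$$
where the covering numbers refer to the empirical measure of the points.

**Proposition 3** (Hanson–Wright inequality; Rudelson and Vershynin 2013) *Let $\xi$ have independent, centered coordinates bounded by $2B$, and let $W$ be a matrix with zero diagonal. With probability at least $1-2e^{-x}$,*
$$|\xi^\top W\xi|\le CB^2\big(\|W\|_F\sqrt x+\|W\|_{\mathrm{op}}\,x\big).$$

### B Matching Poisson Moments

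**Lemma 2** *Let $q\ge1$ be an integer, $L\ge1$, and $\lambda_0=1/(1+Lq^2)$. There is a random pair $(\lambda,S)\in[\lambda_0,1]\times\{\pm1\}$ such that*

*(i) $\mathbb E[Se^{-\lambda}\lambda^j]=0$ for $2\le j\le q+1$;*

*(ii) $\mathbb E\big[\lambda\,\mathbb I\{(\lambda,S)\ne(\lambda_0,1)\}\big]\le9\lambda_0/L$.*

*Proof* For $-q\le i\le q$, put $\lambda_i=\lambda_0(1+Li^2)$. Draw $i$ with probability $p_i$ proportional to $\binom{2q}{q+i}e^{\lambda_i}\lambda_i^{-2}$, and let $(\lambda,S)=(\lambda_i,(-1)^i)$.

The expectation in (i) is proportional to $\sum_i(-1)^i\binom{2q}{q+i}\lambda_i^{j-2}$. This is a finite difference of order $2q$ of a polynomial in $i$ of degree at most $2q-2$, so it vanishes.

The central binomial coefficient is the largest, and $\lambda_i\le1$. Hence, for $i\ne0$,
$$p_i\lambda_i\le e\,p_0\lambda_0^2/\lambda_i\le e\lambda_0/(Li^2).$$
Summing over $i\ne0$ and using $e\pi^2/3<9$ gives (ii). ∎

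### C Cubes and Rademacher Complexity

The next lemma is a known consequence of Proposition 2 (cf. the treatment of Elton's theorem by Mendelson and Vershynin 2003). We include the short derivation.

**Lemma 3** *With $\phi_n$ as in the proof of Theorem 4, $\mathfrak R_n^2\le C\big(B^2/n+|\mathcal A|\,\phi_n^2\ln^3n\big)$.*

*Proof* By scaling, assume that $B=1$. Suppose that $\mathcal F$ $\alpha$-shatters $x_1,\dots,x_m$. The functions $f_\sigma=(g_\sigma-g_{-\sigma})/2$ lie in $\mathcal F$ and satisfy $\sigma_if_\sigma(x_i)\ge\alpha$. For every $v\in\mathbb R^m$, it follows that $\max_\sigma\sum_iv_if_\sigma(x_i)\ge\alpha\sum_i|v_i|$. By the separation theorem, the convex hull of the vectors $(f_\sigma(x_i))_i$ contains $[-\alpha,\alpha]^m$. Hence $m\le\dim(\alpha)$.

Consequently, the restriction of $\mathcal F^{|\mathcal A|}$ to any $n$ points satisfies
$$\mathrm{fat}(\alpha)\le|\mathcal A|\min\{\dim(\alpha),n\}\le|\mathcal A|\,n\phi_n^2/\alpha^2 .$$
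Insert this into Proposition 2, and use (5) with $\epsilon_0=n^{-1/2}$. The result is $\mathfrak R_n\le C(n^{-1/2}+\sqrt{|\mathcal A|}\,\phi_n\ln^{3/2}n)$. ∎

### D Optimal Excess-Risk Estimation

Let $(Z_i,Y_i)$, $1\le i\le n$, be independent and identically distributed, with $Z_i\sim\nu$, $|Y_i|\le B$ and regression function $g$. For a fixed function $Q$ bounded by $B$, we wish to estimate $t=\|Q-g\|$. Thus $t^2$ is the excess risk of $Q$. With the labels $Y=\hat T^*Q$, it is the Bellman error of $Q$.

The rate $n^{-4s/(4s+d)}$ is familiar from confidence sets and testing in regular models (Robins and van der Vaart 2006; Ingster and Suslina 2003). A term of the form $n^{-2s/d}$ appears in variance estimation on a grid (Wang et al. 2008, for $d=1$). Aronow and Lopatto (2026) and Dobriban et al. (2026) study the related problem of estimating a constant noise variance under a rough design density. Here $\nu$ may be singular and the variance may depend arbitrarily on $Z$, as is typical of Bellman targets.

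#### D.1 The Estimator

We manufacture a second label for each point out of the labels of the other points. Leave-one-out quadratic forms are a known way of removing the bias caused by unequal variances (e.g., Kline et al. 2020), but they require all leverages to stay away from one. An arbitrary design does not guarantee this. We therefore pass the points of high leverage on to smaller and smaller spaces.

Let $\mathcal S_0,\dots,\mathcal S_J$ be linear spaces of functions, with dimensions $D_0,\dots,D_J$. Put $D=\sum_jD_j$.

**Algorithm 2** ExcessRisk$(Q,\{(Z_i,Y_i)\}_{i=1}^n,\{\mathcal S_j\}_{j=0}^J)$

1. Set $I_J=\{1,\dots,n\}$ and $W=0\in\mathbb R^{n\times n}$.
2. For $j=J,\dots,0$:
   - Let $\Pi$ be the orthogonal projection of $\mathbb R^{I_j}$ onto $\{(f(Z_i))_{i\in I_j}:f\in\mathcal S_j\}$.
   - Set $I_{j-1}=\{i\in I_j:\Pi_{ii}>1/2\}$.
   - For $i\in I_j\setminus I_{j-1}$ and $l\in I_j\setminus\{i\}$, set $W_{il}=\Pi_{il}/(1-\Pi_{ii})$.
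3. Compute $\hat L=\frac1n\sum_i\big(Y_i-Q(Z_i)\big)\big((WY)_i-Q(Z_i)\big)$.
4. Return $\hat t=\sqrt{\max\{\hat L,0\}}$.

#### D.2 Analysis of the Estimator

**Theorem 6** *Suppose that $g$ is within $\epsilon_j$ of $\mathcal S_j$ in $L^\infty(\nu)$ for each $j$. Let $0<\delta<1$, $x=\ln(6/\delta)$, and*
$$\zeta^2=\epsilon_J^2+\frac1n\sum_{j<J}D_{j+1}\epsilon_j^2+\frac{B^2}n\Big(D_0+(J+1)x+\sqrt{Dx}\Big).$$

*(A) With probability at least $1-\delta$, $|\hat t-t|\le C\zeta$.*

*(B) If $g\in(\mathcal H^s)^{|\mathcal A|}$, the spaces can be chosen so that $\zeta^2\le C'x\psi_n$, where $C'$ depends only on $s$, $d$, $B$ and $|\mathcal A|$.*

*(C) Fix $\Lambda>1$. Suppose that a statistic $\bar b$ satisfies $t^2\le\bar b\le\Lambda t^2+\rho$ with probability at least $7/8$, for every $Q$ and every distribution with $g\in(\mathcal H^s)^{|\mathcal A|}$. Then $\rho\ge c\,\psi_n/\ln^2n$ for all large $n$, where $c>0$ does not depend on $n$.*

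*Proof* (A) Write $|\cdot|$ for the Euclidean norm. The matrix $W$ depends only on the $Z_i$ and has zero diagonal. The trace of the projection at level $j$ is at most $D_j$, so $|I_{j-1}|\le2D_j$.

For a row $i$ filled at level $j$ and any $v\in\mathbb R^n$,
$$(v-Wv)_i=\frac{((I-\Pi)v_{I_j})_i}{1-\Pi_{ii}},\qquad\sum_lW_{il}^2=\frac{\Pi_{ii}}{1-\Pi_{ii}}\le2\Pi_{ii}.$$
The rows indexed by $I_{-1}$ are zero. Summing over the levels gives $|v-Wv|^2\le(4J+5)|v|^2$. Therefore
$$\|W\|_{\mathrm{op}}\le1+\sqrt{4J+5},\qquad\|W\|_F^2\le2D .$$

Let $\mathbf g=(g(Z_i))_i$ and $\mathbf u=W\mathbf g-\mathbf g$. Almost surely, $|(I-\Pi)\mathbf g_{I_j}|^2\le|I_j|\epsilon_j^2$ at level $j$. Hence
$$|\mathbf u|^2\le4n\epsilon_J^2+8\sum_{j<J}D_{j+1}\epsilon_j^2+2D_0B^2\le8n\zeta^2 .$$

Put $\mathbf e=(g(Z_i)-Q(Z_i))_i$ and $\xi=Y-\mathbf g$. Then
$$n\hat L=|\mathbf e|^2+\mathbf e^\top\mathbf u+\xi^\top(\mathbf e+\mathbf u+W^\top\mathbf e)+\xi^\top W\xi .$$
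Given the $Z_i$, the coordinates of $\xi$ are independent and centered. Each of the following three bounds fails with probability at most $2e^{-x}$.

- By Hoeffding's inequality, the term linear in $\xi$ has magnitude at most $B\sqrt{2x}\,|\mathbf e+\mathbf u+W^\top\mathbf e|\le C(\sqrt n\,\zeta|\mathbf e|+n\zeta^2)$.
- By Proposition 3, $|\xi^\top W\xi|\le Cn\zeta^2$.
- By Bernstein's inequality, $\big||\mathbf e|^2/n-t^2\big|\le C(t\zeta+\zeta^2)$.

Together with $|\mathbf e^\top\mathbf u|\le\sqrt{8n}\,\zeta|\mathbf e|$, they give $|\hat t^{\,2}-t^2|\le|\hat L-t^2|\le C(t\zeta+\zeta^2)$. If $t\ge\zeta$, divide by $\hat t+t$. Otherwise use $|\hat t-t|\le|\hat t^{\,2}-t^2|^{1/2}$.

(B) Let $\mathcal S_j$ consist of the functions that are polynomials of degree below $s$ on each dyadic cube of side $2^{-j}$, separately for each action. Then $D_j\le C'2^{jd}$, and Taylor's theorem allows $\epsilon_j=C'2^{-js}$. Take the largest $J$ such that
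$$m:=2^{Jd}\le\min\{n,\ n^{2d/(4s+d)}\}.$$
If $2s<d$, the sum $\frac1n\sum_{j<J}D_{j+1}\epsilon_j^2$ is at most $C'm^{1-2s/d}/n\le C'm^{-2s/d}$. Otherwise it is at most $C'J/n$. In both cases,
$$\zeta^2\le C'x\Big(m^{-2s/d}+\frac{\sqrt m+\ln n}n\Big)\le C'x\psi_n .$$

(C) Consider a selection problem with two candidates and $\gamma=1/2$. Compute $\bar b$ for each $Q_k$ from the labels $\hat T^*Q_k$, and select the candidate with the smaller value. This achieves (1) with probability at least $3/4$. Hence $\rho\ge\rho_n(\Lambda,\infty)$, and the lower bound in Theorem 5(B) applies. ∎

By parts (A) and (B), $\bar b=(\hat t+C\zeta)^2$ is a valid high-probability bound on the excess risk at every sample size, and it is at most $2t^2+O(x\psi_n)$. By part (C), this is optimal up to a logarithmic factor.

Some quantitative knowledge of $g$ is necessary for such a bound. Suppose that $g$ is only known to lie in a union of nested convex symmetric spaces, and that $\dim(\alpha)=\infty$ for the union and some $\alpha>0$. Then Theorem 5(A) and the argument for part (C) show that $\rho$ stays bounded away from zero as $n$ grows. In that generality, the asymptotic character of the bound of Farahmand and Szepesvári (2011) cannot be removed.
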